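# THE WORST-CASE COST OF INNER ACCURACY: JACOBI–DAVIDSON CORRECTIONS VERSUS SHIFTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many inexactly solved linear systems are needed to find an eigenpair with residual norm at most $\varepsilon$, for an arbitrary large complex matrix of norm at most one? We consider deterministic methods that do not use the adjoint, perform at most $\varepsilon^{-1/2}$ products and solves, and succeed for all inner solutions meeting the prescribed relative residual tolerance. Let $L=\log_2(1/\varepsilon)$. If the inner systems are unprojected shifted systems with tolerance $\eta\le1/2$, the optimal worst-case number is $\Theta(L+L^2/\log(2/\eta))$. This covers every choice of shifts, right-hand sides and extraction, and gives $\Theta(L^2)$ for a fixed tolerance. If Jacobi–Davidson correction equations with a freely chosen left projection vector are also allowed, then $O(L\log L)$ systems with tolerance $1/2$ suffice. This is within a factor $O(\log L)$ of what is needed with exact solves.

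**Key words.** non-Hermitian eigenproblem, Jacobi–Davidson, inexact inverse iteration, inner tolerance, backward error, complexity

**AMS subject classifications.** 65F15, 65F10, 65Y20

## 1. Introduction

Let $A$ be a complex $n\times n$ matrix with $\|A\|\le1$, and write $A_\zeta=A-\zeta I$. We seek $\xi\in\mathbb C$ and $\mathbf x\ne0$ such that

$$\|A_\xi\mathbf x\|\le\varepsilon\|\mathbf x\|, \tag{1.1}$$

that is, an eigenpair of a matrix within distance $\varepsilon$ of $A$. Throughout, $L=\log_2(1/\varepsilon)$.

Inner–outer methods rely on two kinds of linear systems. Inverse iteration, Rayleigh quotient iteration (RQI), rational Krylov methods and shift-invert residual Arnoldi solve *shifted systems*

$$A_\zeta\mathbf x=\mathbf b. \tag{1.2}$$

The Jacobi–Davidson (JD) method [16] solves *correction equations*

$$(I-\mathbf p\mathbf p^*)A_\zeta\mathbf t=-\mathbf r,\qquad \mathbf t\perp\mathbf u,\qquad \mathbf r=(I-\mathbf p\mathbf p^*)A_\zeta\mathbf u, \tag{1.3}$$

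where $\mathbf u$ and $\mathbf p$ are unit vectors. The classical choice is $\mathbf p=\mathbf u$; general projections were introduced in [15].

With exact solves, (1.3) yields the same direction as (1.2) with $\mathbf b=\mathbf p$. Equivalences between inexact RQI and simplified JD are also known for particular inner solvers [14, 7]. Hochstenbach and Notay [9] related the eigenvalue residual to the inner residual for both kinds of systems, and derived stopping criteria from this relation. Convergence under prescribed inner tolerances is studied in [8, 3], and Jia and Li [10] give a one-step analysis in support of modest inner accuracy for both residual Arnoldi and JD. These results concern a single outer step, or convergence to a separated eigenvalue. They do not determine how much inner accuracy a complete computation requires, or whether the projection changes that amount.

We address both questions in the worst case. Let $N_{\rm sh}(\varepsilon,\eta)$ be the least number of shifted systems, each solved to relative residual $\eta$, with which a method can guarantee (1.1). Let $N_{\rm JD}(\varepsilon,\eta)$ be the least number of inner systems when (1.3) is allowed as well. Methods are deterministic, do not use $A^*$, and perform at most $\varepsilon^{-1/2}$ products and solves in total. They must succeed for every matrix and for all inner solutions that meet the tolerance; see §2.1.

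**THEOREM 1.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $0\le\eta\le1/2$ and $n\ge6\varepsilon^{-1/2}$,*

$$c\Big(L+\frac{L^2}{\log_2(2/\eta)}\Big)\le N_{\rm sh}(\varepsilon,\eta)\le C\Big(L+\frac{L^2}{\log_2(2/\eta)}\Big), \tag{1.4}$$

$$cL\le N_{\rm JD}(\varepsilon,\eta)\le CL\log L. \tag{1.5}$$

*The fractions are zero for $\eta=0$. The upper bounds hold for every $n$.*

Thus no choice of shifts and no subspace acceleration gives a uniform linear rate when shifted systems are solved to a fixed tolerance. With correction equations, an almost linear rate is possible without assumptions on spectral gaps, conditioning or the starting vector.

The theorem counts inner systems, not the iterations that a particular solver spends on them. Its constants are not practical, and the method behind (1.5) differs from those in existing JD codes.

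The closest global results known to us are those of Banks, Garza-Vargas and Srivastava. They obtain $O(L)$ QR steps of a degree that grows with the eigenvector condition number $\kappa_V$ [1], and a randomized inverse iteration with $O(L\log(n\kappa_V))$ accurate solves [2]. Our lower bound uses an adversary in the tradition of [11]; see [6] for recent lower bounds on matrix–vector products.

The lower bounds are proved in §2. The methods that give the upper bounds are developed in §3, and §4 contains conclusions. Auxiliary notation is local to each section.

## 2. Theoretical results

### 2.1. Setting

We assume exact arithmetic. A *method* is a deterministic algorithm that accesses $A$ only through the following calls, whose data may depend on all earlier answers.

- A *product* returns $A\mathbf b$.
- A *shifted system* with tolerance $\eta\in[0,1)$ returns some $\mathbf x$ with $\|\mathbf b-A_\zeta\mathbf x\|\le\eta\|\mathbf b\|$.
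- A *correction equation* with tolerance $\eta\in[0,1)$ returns some $\mathbf t\perp\mathbf u$ with $\|\mathbf r+(I-\mathbf p\mathbf p^*)A_\zeta\mathbf t\|\le\eta\|\mathbf r\|$.

If an inner system is singular, the solver may instead report a nonzero solution of the homogeneous system. An admissible answer therefore always exists. Any preconditioner is regarded as part of the inner solver.

A method *reaches* $\varepsilon$ if its output satisfies (1.1) for every $A$ of order $n$ with $\|A\|\le1$ and for all admissible answers.

A *partial operator* is a linear map $M:X\to Y$, where $Y$ is a finite-dimensional inner product space and $X$ is a subspace of $Y$. An *extension* enlarges $Y$ and $X$ without changing previously defined inner products or values of $M$. Put

$$\operatorname{sep}M=\inf\{\|(M-\xi)y\|:\ \xi\in\mathbb C,\ y\in X,\ \|y\|=1\}.$$

To *answer a request* $(\zeta,b,\eta)$, with $b\in Y$, means to provide an extension and a vector $y$ in its domain such that $\|(M-\zeta)y-b\|\le\eta\|b\|$.

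We write $\langle z\rangle=1+|z|$. If $\|M\|\le1$ and $\gamma\le1$, then considering $|z|\le2$ and $|z|>2$ separately gives

$$\|(M-z)y\|\ge\gamma\|y\|\quad\Longrightarrow\quad\|(M-z)y\|\ge\tfrac13\gamma\langle z\rangle\|y\|. \tag{2.1}$$

### 2.2. General theorem

The following theorem is the source of the quadratic lower bound.

**THEOREM 2.1.** *For every sufficiently large integer $m$, there is a rule that starts from a partial operator with $\dim Y\ge3$ and answers any $m^2$ adaptively chosen requests with tolerance $1/2$, while maintaining*

$$\|M\|\le1,\qquad\operatorname{sep}M\ge2^{-100m}. \tag{2.2}$$

The operator will be multiplication by $x$ on a weighted space of rational functions. Small eigenvalue residuals then correspond to concentrated functions. The permitted inner residual is used to keep each new function at a fixed angle from the earlier ones. A determinant argument then shows that the bound on concentration has to be raised substantially only $O(m)$ times.

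*Proof.* All $o(1)$ terms are uniform as $m\to\infty$. Let $\Omega$ be the unit disc with normalized area measure $\mu$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $(\Omega,\mu)$, and $|\cdot|$ is the Euclidean norm. Set $d=m^2+1$ and $\Lambda=2^{2m}$.

The space $Y$ consists of rational functions with values in $\mathbb C^d$ and contains the space $U$ of constants. We take $X=\{\varphi\in Y:x\varphi\in Y\}$ and $M\varphi=x\varphi$, rescaling $M$ at the end. The rule maintains:

- a measurable weight $w:\Omega\to[0,1]$, positive almost everywhere, such that $w\varphi$ is bounded for each $\varphi\in Y$;
- a linear map $S:Y\to\mathbb C^2\otimes\mathbb C^d$ with kernel $U$, and an inner product norm $\|\cdot\|_0$ on $Y$, neither of which is ever changed on old functions;
- a subspace $P$ with $U\subset P\subset Y$, and a seminorm $H$ on $Y$ that vanishes on $P$ and comes from a semidefinite inner product;
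- numbers $B$, $D$ and $\delta$.

Define

$$S_w\varphi=\int\binom{x}{\bar x}\otimes w\varphi\,d\mu,\qquad \nu(\varphi)^2=\Lambda^2|S\varphi|^2+\|w\varphi\|_2^2,$$

$$\|\varphi\|_*=\max\{\|w\varphi\|_2,\ B^{-1/2}\|w\varphi\|_\infty\}.$$

After $j$ requests the invariants are

$$\|w\varphi\|_\infty^2\le B\|w\varphi\|_2^2\qquad(\varphi\in P), \tag{2.3}$$

and, for $\varphi\in Y$,

$$\min_{\pi\in P}\|\varphi-\pi\|_*\le10m\sqrt j\,H(\varphi), \tag{2.4}$$

$$H(\varphi)\le2^m|S\varphi|, \tag{2.5}$$

$$\nu(\varphi)\le\|\varphi\|_0\le D\nu(\varphi),\qquad|S\varphi-S_w\varphi|\le\delta\nu(\varphi). \tag{2.6}$$

While a request is being processed, (2.5) may be weaker by a factor 16. Initially $Y=P=U$, $w=1$, $S=0$, $H=0$, $\|\cdot\|_0=|\cdot|$, $B=2^{10m}$, $D=1$ and $\delta=0$. As part of the induction we shall verify

$$2^{10m}\le B\le2^{32m},\qquad D\le2^{2m+1},\qquad\delta\le4m^22^{-3m},\qquad\mu\{w<1\}=o(1). \tag{2.7}$$

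In particular, $\Lambda\delta=o(1)$.

Let $Q$ be the projection onto $U$ that is orthogonal for $\|\cdot\|_0$. The norm of $Y$ to which (2.2) refers is

$$\|\varphi\|^2=|Q\varphi|^2+2^{66m}\|\varphi-Q\varphi\|_0^2.$$

It does not change on old functions.

By (2.4) and the weakened form of (2.5), each $\varphi\in Y$ has a $\pi\in P$ with

$$\|\varphi-\pi\|_*\le160m^22^m|S\varphi|\le\nu(\varphi).$$

Then $\|w\pi\|_2\le2\nu(\varphi)$, and (2.3) gives

$$\|w\varphi\|_\infty\le3\sqrt B\,\nu(\varphi). \tag{2.8}$$

*Reweighting.* Suppose that $w$ is decreased on a set $E$ of measure at most $\theta/(9B)$, where $\theta\le1/2$. By (2.8), $\nu^2$ retains at least the fraction $1-\theta$ of its value. The change in $S_w\varphi$ is at most

$$\sqrt{2\mu(E)}\,\|w\varphi\|_2\le2^{-5m}\nu(\varphi).$$

Hence (2.3)–(2.6) are preserved by the updates

$$B\leftarrow\frac B{1-\theta},\qquad D\leftarrow\frac D{\sqrt{1-\theta}},\qquad\delta\leftarrow\frac{\delta+2^{-5m}}{\sqrt{1-\theta}}. \tag{2.9}$$

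Now consider a request $(\zeta,b,1/2)$. We may assume $\|b\|=1$. Write $b=b_0+b_1$ with $b_0=Qb$, so that $|b_0|\le1$ and $\nu(b_1)\le2^{-33m}$. The request is processed in three steps.

*Step 1: making room for a pole.* Let

$$g(x)=\frac1{x-\zeta}\quad\text{if }|\zeta|\le1,\qquad g(x)=\frac{\zeta x}{x-\zeta}\quad\text{if }|\zeta|>1.$$

In both cases $|g(x)|\le1+|x-\zeta|^{-1}$ on $\Omega$. Set $\rho=1/(3m\sqrt B)$ and multiply $w$ by $\min\{1,|x-\zeta|/\rho\}$. This is a reweighting with $\theta=m^{-2}$. The new weight satisfies

$$\|wg\|_\infty\le2/\rho\le6m\sqrt B,\qquad\|wg\|_2\le1+\sqrt{1+2\ln(1/\rho)}\le6m.$$

Applying (2.8) with the old weight also gives $\|wgb_1\|_\infty\le18mB2^{-33m}=o(1)$.

Integration over circles centered at zero yields

$$\tau:=\int\binom x{\bar x}g\,d\mu=\begin{cases}(1-|\zeta|^2,\ -\bar\zeta^2/2)^T,&|\zeta|\le1,\\(0,\ -1/2)^T,&|\zeta|>1.\end{cases}$$

Thus $1/\sqrt5\le|\tau|\le1$. Since $\int_E|g|\,d\mu\le3\sqrt{\mu(E)}$ for every $E$, inserting $w$ changes this integral by $o(1)$.

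*Step 2: answering the request.* Each earlier request has added one dimension to $Y$, so $\dim SY\le m^2-1$. We can therefore choose a unit vector $u\in\mathbb C^d$ with $u\perp b_0$ and $\tau\otimes u\perp SY$. Put

$$\psi=g\,(b+u/2).$$

Step 1 gives

$$\|\psi\|_*\le10m,\qquad S_w\psi=\tau\otimes(b_0+u/2)+o(1).$$

Consequently, every vector $\sigma$ with $|\sigma-S_w\psi|\le\delta(\Lambda|\sigma|+10m)$ satisfies

$$|\sigma|\le2,\qquad\operatorname{dist}(\sigma,SY)\ge\frac{|\tau|}2-o(1)\ge\frac15. \tag{2.10}$$

By (2.6), this implies $\psi\notin Y$.

Let $Y'=Y+\operatorname{span}\{\psi\}$. The function $y=(b+u/2)/(x-\zeta)$ belongs to $Y'$; for $|\zeta|>1$, use $g=\zeta+\zeta^2/(x-\zeta)$. So does $xy=\zeta y+b+u/2$. Since $(M-\zeta)y-b=u/2$, the function $y$ answers the request.

It remains to extend the auxiliary data. By (2.6), there is a linear map $G$ of norm at most $\delta$ such that

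$$G(\Lambda S\varphi,w\varphi)=S\varphi-S_w\varphi\qquad(\varphi\in Y).$$

Extend $G$ by zero on the orthogonal complement of these arguments in $\mathbb C^{2d}\oplus L^2(\Omega;\mathbb C^d)$. Define $S\psi$ as the solution of

$$\sigma=S_w\psi+G(\Lambda\sigma,w\psi),$$

which is unique because $\Lambda\delta<1$. The second part of (2.6) now holds on $Y'$. Also, $S\psi$ satisfies (2.10), so the kernel of $S$ is still $U$.

Let $R:Y'\to Y$ be the $\nu$-orthogonal projection. Extend the two remaining forms by

$$\|\chi\|_0^2=\|R\chi\|_0^2+\nu(\chi-R\chi)^2,\qquad H(\varphi+\alpha\psi)^2=H(\varphi)^2+|\alpha|^2.$$

This preserves the first part of (2.6). The Cauchy–Schwarz inequality gives (2.4) with $j+1$ in place of $j$. For $\chi=\varphi+\alpha\psi$, (2.10) gives $|\alpha|\le5|S\chi|$ and $|S\varphi|\le11|S\chi|$. Hence (2.5) holds up to the permitted factor 16. Replace $Y$ by $Y'$.

*Step 3: restoring (2.5).* Choose a basis $\varphi_1,\varphi_2,\dots$ of $Y/U$ that is orthonormal for $|S\cdot|$ and orthogonal for $H$. Order it so that the numbers $s_i=H(\varphi_i)$ are nonincreasing.

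If $s_1>2^m$, apply Lemma 2.2 below to the space $wP$ and the function $w\varphi_1$, and replace $w$ by $vw$. This is a reweighting with $\theta=1/2$, except that we multiply $B$ by 38 instead of 2. By the lemma, (2.3) then holds on $P+\operatorname{span}\{\varphi_1\}$. Take this space as the new $P$, and replace $H(\varphi)$ by $\min_\alpha H(\varphi-\alpha\varphi_1)$.

We call this operation a *promotion*. It preserves (2.4), replaces $s_1$ by zero, and leaves the other $s_i$ unchanged. Repeat it until (2.5) holds.

*Counting promotions.* Consider

$$\Psi=\prod_i(1+s_i^2)\ge1.$$

This is the quotient of the Gram determinants of $|S\cdot|^2+H^2$ and $|S\cdot|^2$ on $Y/U$. Initially $\Psi=1$. By (2.10), Step 2 multiplies the numerator by at most 5 and the denominator by at least $1/25$. It therefore multiplies $\Psi$ by less than $2^7$. A promotion divides $\Psi$ by more than $2^{2m}$, and a change of $w$ does not affect $\Psi$.

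At any stage there have thus been at most $4m$ promotions and at most $2m^2$ reweightings. Now use (2.9), together with $(1-m^{-2})^{-m^2}\le4$ and $38^4<2^{21}$. We obtain

$$B\le2^{31m+2},\qquad D\le2^{2m+1},\qquad\delta\le2m^2D2^{-5m},\qquad\mu\{w<1\}\le2m^22^{-10m}.$$

This proves (2.7).

*The bounds on $M$.* From (2.6) and $|S_w\varphi|\le\|w\varphi\|_2$ we get

$$\nu(\varphi)\le(\Lambda+1)\|w\varphi\|_2+\Lambda\delta\,\nu(\varphi),$$

and hence $\nu(\varphi)\le2\Lambda\|w\varphi\|_2$. With (2.6)–(2.8), this gives

$$\|w\varphi\|_2\le\|\varphi\|\le2^{38m}\|w\varphi\|_2,\qquad\|w\varphi\|_\infty\le2^{19m}\|w\varphi\|_2$$

for every $\varphi\in Y$. Since $|x|\le1$ on $\Omega$, we have $\|M\|\le2^{38m}$.

A disc of radius $2^{-19m-1}$ carries at most one quarter of $\|w\varphi\|_2^2$. Therefore

$$\|w(x-\xi)\varphi\|_2\ge2^{-19m-2}\|w\varphi\|_2$$

for every $\xi$, and $\operatorname{sep}M\ge2^{-58m}$. Dividing $M$ by $2^{38m}$, and rescaling shifts and answers accordingly, proves (2.2). □

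The next lemma supplies the promotion. It is related to the row reweighting that reduces leverage scores in [4], and its proof uses least trimmed squares [12].

**LEMMA 2.2.** *Let $\mathcal P$ be a finite-dimensional space of bounded functions $\Omega\to\mathbb C^d$ satisfying $\|q\|_\infty^2\le B\|q\|_2^2$, where $B\ge1$. Let $f$ be bounded, with $f-q\ne0$ almost everywhere for each $q\in\mathcal P$. Then there is a function $v:\Omega\to(0,1]$, equal to one outside a set of measure $1/(18B)$, such that*

$$\|\chi\|_\infty^2\le38B\|\chi\|_2^2\qquad\text{for all }\chi\in v(\mathcal P+\operatorname{span}\{f\}).$$

*Proof.* Put $a=1/(18B)$. If $\mu(E)=a$ and $q\in\mathcal P$, then $\int_E|q|^2\,d\mu\le\|q\|_2^2/18$. The continuous function

$$q\longmapsto\min_{\mu(E)=a}\int_{\Omega\setminus E}|f-q|^2\,d\mu$$

is therefore coercive on $\mathcal P$. After subtracting a minimizer from $f$, we may assume that the minimum occurs at $q=0$.

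For a minimizing set $E$ there is a number $\lambda>0$ with $|f|\ge\lambda$ on $E$ and $|f|\le\lambda$ elsewhere. Minimality in $q$ shows that $f$ is orthogonal to $\mathcal P$ on $\Omega\setminus E$. Set $v=\lambda/|f|$ on $E$, and $v=1$ elsewhere. Then

$$\|vf\|_\infty^2=\lambda^2\le18B\|vf\|_2^2,\qquad|\langle vf,vq\rangle|\le18^{-1/2}\|vf\|_2\|q\|_2.$$

Also, $\|vq\|_2^2\ge\frac{17}{18}\|q\|_2^2$. Let $\chi=v(q+\alpha f)$ and $W=\|q\|_2^2+|\alpha|^2\|vf\|_2^2$. These estimates give $\|\chi\|_2^2\ge W/2$ and $\|\chi\|_\infty^2\le19BW$. □

### 2.3. Arbitrary inner tolerances

More accurate requests, including exact ones, can be reduced to those of Theorem 2.1.

**COROLLARY 2.3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$, adaptively chosen requests with tolerances $\eta_j\in[0,1)$ can be answered as long as*

$$\sum_j\min\{\log_2(2/\eta_j),\,m\}\le cm^2,$$

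*while maintaining $\dim Y\ge3$, $\|M\|\le1$ and $\operatorname{sep}M\ge2^{-101m}$.*

*Proof.* Let $M:X\to Y$ follow the rule of Theorem 2.1, and put $\gamma=2^{-100m}$. We maintain a subspace $X'\subset X$ and maps $E_1,E_2:Y\to Y$ of norm at most $\gamma/18$ that vanish on $X'^\perp$. All three are initially zero. Define a second partial operator by

$$M'(I+E_2)y=(M+E_1)y\qquad(y\in X'),$$

and write $L_\zeta=M+E_1-\zeta(I+E_2)$ on $X$. By (2.1),

$$\|(E_1-\zeta E_2)y\|\le\tfrac16\|(M-\zeta)y\|.$$

It follows that $\|M'\|\le2$ and $\operatorname{sep}M'\ge\gamma/2$.

The same inequality shows that an answer with tolerance $1/2$ for $M-\zeta$ has tolerance $3/4$ for $L_\zeta$. Iterative refinement thus solves $L_\zeta y=b$ to a tolerance $\eta\ge\gamma^2$ with $O(\log(2/\eta))$ requests for $M$. We add $y$ to $X'$ and return $(I+E_2)y$.

If $\eta<\gamma^2$, we answer exactly. Write $b=L_\zeta y_0+b_1$, where $y_0\in X'$ and $b_1\perp L_\zeta X'$. If $b_1=0$, return $(I+E_2)y_0$. Otherwise, $O(m)$ requests give a vector $y$ with

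$$e=L_\zeta y-b_1,\qquad\|e\|\le\gamma^2\|b_1\|.$$

Let $y_1$ be the component of $y$ orthogonal to $X'$. Taking the inner product with $b_1$ gives

$$\tfrac12\|b_1\|\le\|L_\zeta y_1\|\le2\langle\zeta\rangle\|y_1\|.$$

Set $\Delta=ey_1^*/\|y_1\|^2$. Subtract $\Delta$ from $E_1$ if $|\zeta|\le1$, and add $\Delta/\zeta$ to $E_2$ otherwise. This change has norm at most $8\gamma^2$, vanishes on the old $X'$, and makes $L_\zeta y=b_1$. Add $y$ to $X'$ and return $(I+E_2)(y_0+y)$.

The norms of all changes sum to at most $8m^2\gamma^2\le\gamma/18$. For small $c$, at most $m^2$ requests for $M$ are used. The required operator is $M'/2$. □

### 2.4. Inexact inverse iteration, RQI and rational Krylov methods

We now pass to matrices and allow exact products.

**THEOREM 2.4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $1\le q\le\varepsilon^{-1/2}$ be an integer, and let $n\ge3(q+1)$. Suppose that a method reaches $\varepsilon$ with at most $q$ calls, each a product or a shifted system. Then, on some run, its inner tolerances satisfy*

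$$\sum_j\min\{\log_2(2/\eta_j),\,L\}>cL^2. \tag{2.11}$$

*Proof.* Suppose that (2.11) fails on every run. Let $m=\lfloor L/300\rfloor$, $\gamma=2^{-101m}$ and $p=2(q+1)$. With $M$ from Corollary 2.3, define a partial operator on $Y^p$ by

$$\mathcal A(y_0,\dots,y_{p-1})=(My_{p-1},y_0,\dots,y_{p-2}),\qquad y_{p-1}\in X.$$

Then $\|\mathcal A\|\le1$, and $(\mathcal A-z)y=b$ is equivalent to

$$(M-z^p)y_{p-1}=\sum_{i=0}^{p-1}z^ib_i,\qquad y_{i-1}=zy_i+b_i\quad(1\le i<p). \tag{2.12}$$

For $|z|\le1$, these equations give $\|y\|\le(2p/\gamma)\|b\|$. For $|z|>1$, the ratio $\|b\|/\|y\|$ is therefore at least $\gamma/(2p)-(|z|-1)$. It is also at least $|z|-1$. Hence

$$\operatorname{sep}\mathcal A\ge\frac\gamma{4p}\ge2^{-0.84L-4}>\varepsilon. \tag{2.13}$$

For $p/2\le s\le p$, let

$$V_s=\{y\in Y^p:\ y_i\in X\text{ for }i\ge s\}.$$

If $s<p$, then $\mathcal A$ is defined on $V_s$ and maps it into $V_{s+1}$. Products with vectors in $V_s$ thus require no request for $M$.

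Consider a shifted system with right-hand side $b\in V_s$, $s<p$, shift $z$ and tolerance $\eta$. Put $W^2=\sum_{i<s}|z|^{2i}$. Let $x_0=0$ if $|z|\le1$, and let $x_0=-\sum_{i\ge s}z^{i-p}b_i\in X$ otherwise. Then

$$f=\sum_i z^ib_i-(M-z^p)x_0\quad\text{satisfies}\quad\|f\|\le2W\|b\|.$$

For $|z|\le1$ this follows from $s\ge p/2$. For $|z|>1$ it follows from $f=\sum_{i<s}z^ib_i-Mx_0$ and $\|x_0\|\le\sqrt{p-s}\,\|b\|\le W\|b\|$.

Request a vector $x_1$ with $(M-z^p)x_1=f+e$ and $\|e\|\le(\eta/2)\|f\|$. Add $\bar z^ie/W^2$ to $b_i$ for each $i<s$. This changes $b$ by at most $\eta\|b\|$. For the changed right-hand side, (2.12) has a solution in $V_s$ with $y_{p-1}=x_0+x_1$. That solution is an admissible answer.

We now run the method against this construction, treating its output vector as the input of one last product. For each shifted system we also reveal the product with its answer. We identify the span of the vectors seen so far in $\mathbb C^n$ isometrically with a subspace of $Y^p$. Before call $j$, that subspace lies in $V_{q+j}$.

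A new orthogonal direction supplied by the method is identified with an unused orthogonal direction in $V_{q+j}$. New directions in answers are identified with unused orthogonal directions in $\mathbb C^n$. There is enough room, since each call involves at most three vectors and both spaces have dimension at least $3(q+1)$.

At any stage, define $A$ by the revealed products on the span of the product inputs and inner solutions, and by zero on its orthogonal complement. Then $\|A\|\le1$, and all answers given are admissible for $A$. The calls so far, including the next one, therefore belong to a run on which (2.11) fails. For small $c$, Corollary 2.3 supplies every answer. By (2.13), the output violates (1.1), a contradiction. □

The lower bound in (1.4) follows by taking $q=\lfloor\varepsilon^{-1/2}\rfloor$.

Theorem 2.4 also restricts variable tolerances. Suppose a method as in that theorem always uses at most $aL$ shifted systems. Those with $\log_2(2/\eta_j)\le cL/(2a)$ contribute at most $cL^2/2$ to (2.11). Hence, on some run, more than $cL/2$ systems must have tolerance below $2\varepsilon^{c/(2a)}$.

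Finally, one exact solution of $A_\zeta\mathbf y=\mathbf p$ answers a correction equation. If $\mathbf u^*\mathbf y\ne0$, take $\mathbf t=\mathbf y/(\mathbf u^*\mathbf y)-\mathbf u$. Otherwise $\mathbf y$ solves the homogeneous correction equation. If the shifted solver reports a null vector, we may stop. Since an exact solve contributes $L$ to (2.11), the lower bound in (1.5) follows.

## 3. Shifts and stopping criteria for JD

**THEOREM 3.1.** *For $0<\varepsilon\le1/4$ and every $n$, there are methods that reach $\varepsilon$ from any nonzero starting vector, using*

*(a) $O(L)$ shifted systems with tolerance $\varepsilon^C$; or*

*(b) $O(L)$ correction equations and $O(L\log L)$ shifted systems, all with tolerance $1/2$.*

*Both use $O(1)$ products per inner system. All constants are absolute.*

This gives the upper bound in (1.5). Iterative refinement applied to part (a) gives the upper bound in (1.4).

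Both methods search for a large second divided difference of $z\mapsto A_z^{-1}\mathbf v$. An inexactly computed difference may be an artifact of the inner residuals. In that case, further inner iterations expose a good approximate eigenvector. In method (b), the correction equation uses this vector to make subsequent solves more accurate.

A null vector of a shifted system ends the computation, so we disregard that answer below. The letter $C$ denotes absolute constants, independent of the inner tolerance.

### 3.1. The role of the projection

A *guide of quality $K$ at $z$* is a nonzero vector $\mathbf u$ with $\|A_z\mathbf u\|\le\|\mathbf u\|/K$.

**LEMMA 3.2.** *Given a guide of quality $K$ at $z$ and any $\mathbf b\ne0$, one correction equation with tolerance $\eta>0$ yields a vector $\mathbf x$ such that*

$$\|A_z\mathbf x-\mathbf b\|\le\frac{2\eta}K\|\mathbf x\|. \tag{3.1}$$

*Proof.* Use the normalized guide as $\mathbf u$, and take $\mathbf p=\mathbf b/\|\mathbf b\|$. The vector $\mathbf y=\mathbf u+\mathbf t$ has norm at least one, so

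$$\|(I-\mathbf p\mathbf p^*)A_z\mathbf y\|\le\eta\|\mathbf r\|\le(\eta/K)\|\mathbf y\|.$$

If a homogeneous solution is reported, take it as $\mathbf y$; the left-hand side is then zero.

Let $\beta=\mathbf p^*A_z\mathbf y$, replacing this number by $\eta\|\mathbf y\|/K$ if it vanishes. Then $\mathbf x=\|\mathbf b\|\mathbf y/\beta$ satisfies (3.1). □

This is the residual decomposition underlying [9, Theorem 2.1]. In the notation of that paper, $g/\sqrt{1+s^2}$ is used here as a backward error for a linear system.

Repeating the correction equation with $\mathbf y/\|\mathbf y\|$ in place of $\mathbf u$ reduces the projected residual again. Together with iterative refinement for shifted systems, this shows that any fixed tolerance costs only $O(1)$ calls with tolerance $1/2$.

### 3.2. Records and their refinement

For a triple $T$ of distinct complex numbers, let $h(T)$ be its diameter and put $\omega_T(z)=\prod_{a\in T}(z-a)$. The second divided difference of a function $F$ is

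$$F[T]=\sum_{z\in T}\frac{F(z)}{\omega_T'(z)}.$$

A *record* on $T$ consists of a vector $\mathbf v$ with $\|\mathbf v\|\le2$ and three vectors $F(z)$, $z\in T$. Set

$$e(z)=A_zF(z)-\mathbf v,\qquad E=\sum_{z\in T}\frac{\|e(z)\|}{|\omega_T'(z)|}.$$

The record has *height $k$ at level $\Pi$* if

$$h(T)^{1/2}\big(\|F[T]\|-\Pi E\big)\ge2^k. \tag{3.2}$$

It then has the same height at every lower level.

We start from a unit vector $\mathbf u$ and

$$T_0=\{-1,0,1\},\qquad\mathbf v=(A^3-A)\mathbf u,\qquad F(z)=\prod_{a\in T_0\setminus\{z\}}A_a\,\mathbf u.$$

Here $E=0$ and $F[T_0]=\mathbf u$. This *initial record* has height zero at every level.

Put $\ell=\lceil3L\rceil+8$.

**LEMMA 3.3.** *A record of height $\ell$ at level $2^\ell$ yields a pair satisfying (1.1).*

*Proof.* Write $T=\{a,b,c\}$ with $|a|\le|b|\le|c|$. Let $\mathbf x_0=F(a)$, $\mathbf x_1=F[a,b]$ and $\mathbf x_2=F[T]$. Then

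$$A_a\mathbf x_0=\mathbf v+e(a),\qquad A_b\mathbf x_1=\mathbf x_0+e[a,b],\qquad A_c\mathbf x_2=\mathbf x_1+e[T].$$

The three error terms have norms at most $4\langle b\rangle\langle c\rangle E$, $2\langle c\rangle E$ and $E$, respectively.

Suppose that none of $(a,\mathbf x_0)$, $(b,\mathbf x_1)$, $(c,\mathbf x_2)$ is an acceptable output. Applying (2.1) three times gives

$$(\varepsilon/3)^3\langle a\rangle\langle b\rangle\langle c\rangle\|\mathbf x_2\|\le2+7\langle a\rangle\langle b\rangle\langle c\rangle E.$$

By (3.2), $E\le2^{-\ell}\|\mathbf x_2\|$ and $\langle c\rangle\|\mathbf x_2\|\ge h(T)^{1/2}\|\mathbf x_2\|\ge2^\ell$. Thus $\varepsilon^3\le243\cdot2^{-\ell}$, contrary to the choice of $\ell$. □

**LEMMA 3.4 (Refinement).** *Suppose a record has height $k$ at level $\Pi$. Three shifted systems with tolerance $0<\eta\le1/2$ yield either a record on the same triple with height $k$ at level $\Pi/(2\eta)$, or a guide of quality $\Pi/4$ at a point of that triple.*

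*Proof.* Solve $A_z\mathbf d(z)=-e(z)$ to tolerance $\eta$. If no $\mathbf d(z)$ is such a guide, then

$$\|\mathbf d(z)\|\le\frac\Pi4\|A_z\mathbf d(z)\|\le\frac\Pi2\|e(z)\|.$$

Replacing $F$ by $F+\mathbf d$ therefore changes $F[T]$ by at most $\Pi E/2$. It replaces $E$ by at most $\eta E$. Hence (3.2) holds at the new level. □

### 3.3. Choosing the shifts

The next lemma applies to arbitrary data, so it is unaffected by inner errors. Its proof follows the scaling and Liouville argument used by Simon [13] for Schauder estimates.

**LEMMA 3.5.** *There is an absolute constant $0<\delta\le1$ with the following property. Let $T$ be a triple of diameter $h$. Let $Z\supset T$ be a finite set such that every point within distance $h/\delta$ of $T$ is within distance $\delta h$ of $Z$. Then, for every $F:Z\to\mathbb C^n$, some triple $T'\subset Z$ satisfies*

$$h(T')^{1/2}\|F[T']\|\ge4h^{1/2}\|F[T]\|. \tag{3.3}$$

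*Proof.* Suppose there are counterexamples for $\delta=1/j$, $j=1,2,\dots$. Apply a linear functional attaining the norm of $F[T]$, rescale, change the variable affinely, and subtract an affine function. We obtain scalar functions $F_j$ on sets $Z_j$ such that

$$T_j=\{0,1,a_j\},\qquad|a_j|\le1,\qquad F_j(0)=F_j(1)=0,\qquad F_j[T_j]=1,$$

and $|F_j[T']|\le4h(T')^{-1/2}$ for every triple in $Z_j$.

The slopes $s_j(x,y)=F_j[x,y]$, defined for distinct points of $Z_j$, satisfy

$$|s_j(x,y)-s_j(x',y')|\le4|x-x'|^{1/2}+4|y-y'|^{1/2}.$$

To see this, change one argument at a time; if the arguments are merely exchanged, use symmetry.

Extend the real and imaginary parts of $s_j$ to $\mathbb C^2$ with the same Hölder bound. Since $s_j(0,1)=0$, a subsequence converges locally uniformly to a globally Hölder continuous function $s$ of exponent $1/2$. The sets $Z_j$ become dense on compact sets. Hence $f(x)=xs(x,0)$ satisfies

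$$f(x)-f(y)=(x-y)s(x,y)\qquad(x,y\in\mathbb C).$$

Thus $f$ is entire, and $f'(x)=s(x,x)=O(\langle x\rangle^{1/2})$. By Liouville's theorem, $f'$ and hence $s$ are constant. This contradicts $s_j(a_j,1)-s_j(a_j,0)=1$. □

Fix this $\delta$ and put $C_0=100/\delta^2$. Two triples are *adjacent* if

$$\operatorname{diam}(T\cup T')\le C_0\min\{h(T),h(T')\}.$$

For $T$ of diameter $h$, take a square lattice of mesh $\delta h/10$. Let $N$ consist of its points whose distance from $T$ lies between $\delta h/20$ and $2h/\delta$. This set has the following properties.

- It has $O(1)$ points, and $\operatorname{diam}(T\cup N)\le5h/\delta$.
- Distinct points of $T\cup N$ are at least $\delta h/20$ apart, unless both lie in $T$. In particular, every triple in $T\cup N$ is adjacent to $T$.
- Lemma 3.5 applies to $T\cup N$, even after one point of $N$ is deleted.

To use Lemma 3.2 at new shifts, we must move guides to them.

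**LEMMA 3.6.** *Let $\mathbf u$ be a guide of quality $K$ at $z_0$, scaled so that $\|\mathbf u\|=K$. Let $z_0,a,b$ be distinct, with*

$$|a-z_0|,\ |b-z_0|\le C_0|a-b|.$$

*Put $\mathbf v=A_{z_0}\mathbf u$ and $G(z_0)=\mathbf u$. For $z=a,b$, let $G(z)$ solve $A_zG(z)=\mathbf v$ to tolerance $0<\eta\le1/2$.*

*Then either $G(z)$ is a guide of quality $K/(8C_0)$ at $z$ for some $z\in\{a,b\}$, or $(\mathbf v,G)$ is a record of height $k$ at level $K/(8C_0\eta)$ whenever $2^k|a-b|^{3/2}\le K/(4C_0^2)$.*

*Proof.* We have $\|\mathbf v\|\le1$. If the first alternative fails, then $\|G(a)\|,\|G(b)\|\le K/(4C_0)$. Their affine interpolant therefore has norm at most $K/2$ at $z_0$.

With $D=|a-z_0||b-z_0|$, it follows that

$$\|G[z_0,a,b]\|\ge\frac K{2D},\qquad E\le\frac{2C_0\eta}D,$$

where we used $e(z_0)=0$. At the stated level, the left-hand side of (3.2) is thus at least

$$\frac{K|a-b|^{1/2}}{4D}\ge\frac K{4C_0^2|a-b|^{3/2}}.\qquad\square$$

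We say that $(T,k)$ has *support $K$* if either $2^kh(T)^{3/2}\ge K$, or a guide of quality $K$ is available at a point of $T$. Put $c_1=1/(8C_0^4)$.

**LEMMA 3.7 (Forward step).** *There is an absolute constant $0<c<1$ with the following property. Let $0<\eta\le1/2$. Suppose a record on $T$ has height $k$ at level $K/\eta$, and $(T,k)$ has support $K$.*

*Then $O(1)$ inner systems with tolerance $\eta$ yield an adjacent triple $T'$ and a record on it of height $k+1$ at level $cK/\eta$, such that $(T',k+1)$ has support $cK$.*

*If $2^kh(T)^{3/2}\ge K$, only shifted systems are used, and $2^{k+1}h(T')^{3/2}\ge cK$.*

*Proof.* Write $h=h(T)$. By (3.2),

$$E\le(\eta/K)\|F[T]\|,\qquad2^kh^{3/2}\le h^2\|F[T]\|.$$

Unless Lemma 3.6 provides the new record directly, we extend $F$ to $N$, possibly less one point, so that

$$\|e(z)\|\le C(\eta/K)h^2W\qquad(z\in N). \tag{3.4}$$

Here $W$ is the largest norm of a second divided difference of the extended function.

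*Case 1: $2^kh^{3/2}\ge c_1K$.* Solve $A_zF(z)=\mathbf v$ to tolerance $\eta$ for each $z\in N$. Then $\|e(z)\|\le2\eta$, which implies (3.4).

*Case 2: $2^kh^{3/2}<c_1K$.* A guide of quality $K$ is available at some $z_0\in T$. Compute the vectors $G(z)$ of Lemma 3.6 for all $z\in N$.

Suppose two of them, at $a$ and $b$, fail to be guides of quality $K/(8C_0)$. Since $|a-b|\le C_0h$, that lemma gives a record of height $k+1$ on $\{z_0,a,b\}$. It has the required level, and the guide at $z_0$ provides the support. In this event the proof is complete.

Otherwise, after deleting at most one point, we have such a guide at every point of $N$. Let $\widehat F$ and $\widehat e$ be the quadratic interpolants of $F$ and $e$ on $T$. Comparing values on $T$ and leading coefficients gives

$$A_z\widehat F(z)=\mathbf v+\widehat e(z)-\omega_T(z)F[T].$$

For each $z\in N$, apply Lemma 3.2 with $\mathbf b=\omega_T(z)F[T]$. Call the result $\mathbf x(z)$ and set $F(z)=\widehat F(z)+\mathbf x(z)$. Then

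$$\|e(z)\|\le\|\widehat e(z)\|+16C_0(\eta/K)\|\mathbf x(z)\|.$$

The Lagrange formula gives $\|\widehat e(z)\|\le Ch^2E$. For distinct $a,b\in T$, the Newton formula gives

$$\mathbf x(z)=(z-a)(z-b)\big(F[a,b,z]-F[T]\big).$$

Hence $\|\mathbf x(z)\|\le Ch^2W$, which proves (3.4).

In both cases, choose $T'\subset T\cup N$ to maximize $h(T')^{1/2}\|F[T']\|$. Then (3.3) holds. Since all diameters are comparable, $W\le C\|F[T']\|$. The separation of the lattice points gives

$$\frac1{|\omega_{T'}'(z)|}\le\frac C{h^2}\quad(z\in T'\cap N),\qquad\frac1{|\omega_{T'}'(z)|}\le\frac C{|\omega_T'(z)|}\quad(z\in T'\cap T).$$

The new error sum therefore satisfies $E'\le C(\eta/K)\|F[T']\|$. For small $c$, we have $(cK/\eta)E'\le\|F[T']\|/2$, and (3.3) gives height $k+1$.

In Case 1, adjacency gives $2^{k+1}h(T')^{3/2}\ge cK$. In Case 2, $T'\ne T$, so $T'$ contains a point of $N$, at which a guide is available. □

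**LEMMA 3.8 (Backward step).** *After decreasing $c$ if necessary, the following also holds. Suppose $T_-$ and $T$ are adjacent, and $(T,k)$ has support $K$. At most two shifted systems with tolerance $0<\eta\le1/2$ yield either*

*(i) support $cK$ for $(T_-,k-1)$; or*

*(ii) a triple $T'$ adjacent to $T_-$ and a record on it of height $k$ at level $cK/\eta$, with support $K$ for $(T',k)$.*

*Proof.* If $2^kh(T_-)^{3/2}\ge c_1K$, then (i) holds. Otherwise $2^kh(T)^{3/2}<K$, so there is a guide of quality $K$ at some $z_0\in T$. If $z_0\in T_-$, then (i) holds again.

In the remaining case, apply Lemma 3.6 to points $a,b\in T_-$ with $|a-b|=h(T_-)$. Its first alternative gives (i). Its second gives (ii), with $T'=\{z_0,a,b\}$. □

### 3.4. The strategy

*Proof of Theorem 3.1(a).* Take $\eta=(c/2)^\ell$, which is at least $\varepsilon^C$ for an absolute $C$. Start from the initial record with $K=1$, and apply Lemma 3.7 a total of $\ell$ times. By its last assertion, only shifted systems are used. The final record has height $\ell$ at level $c^\ell/\eta=2^\ell$, so Lemma 3.3 applies. □

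For part (b), new records are computed cheaply and refined later. We retain a few older records, so that little progress is lost when refinement shows a record to be unreliable. Their geometric spacing resembles that of the exponential histograms in [5].

*Proof of Theorem 3.1(b).* Choose an integer $\lambda$ and a fixed tolerance $\eta$ with

$$2^{\lambda-1}\ge\max\{1/c,\ C_0^{3/2}\},\qquad\eta=2^{-3\lambda-4}.$$

After $j$ rounds, the state consists of an index $k\le j$, triples $T_0,\dots,T_k$ with consecutive triples adjacent, and indices

$$0=k_0<k_1<\dots<k_s\le k.$$

For each $i$, a record $R_i$ on $T_{k_i}$ is stored. The record $R_0$ is the initial record. We maintain two invariants.

**(I)** For $i\ge1$, the record $R_i$ has height $k_i$ at level $\Pi_i$, where

$$\log_2\Pi_i=j+3+\lambda\max\{k-2k_{i-1},\ 3k-4k_i\}.$$

**(II)** The pair $(T_k,k)$ has support $K$, where

$$\log_2K=j+\lambda(k-2k_s).$$

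They hold initially, with $j=k=s=0$. One round consists of the following steps.

**(A) Refine.** Apply Lemma 3.4 to $R_1,\dots,R_s$, in this order, at the levels $\Pi_i$. If $R_i$ yields a guide, discard $R_i,\dots,R_s$, set $k=k_i$, and go to (C).

**(B) Move.** If $k_s=k$, apply Lemma 3.7 to $R_s$, append the new triple and record, and increase $k$ by one. If $k_s<k$, apply Lemma 3.8 to $T_{k-1}$ and $T_k$. In case (i), decrease $k$ by one. In case (ii), replace $T_k$ by $T'$ and append the new record with index $k$.

**(C) Thin.** While some $i\ge2$ satisfies

$$k-k_{i-2}\le2(k-k_i), \tag{3.5}$$

discard $R_{i-1}$ and renumber the records.

We verify the invariants for round $j+1$. In checking (A) and (B), all symbols have their values at the start of the round.

A successful refinement raises the binary logarithm of a level by $3\lambda+3$. Since $k$ increases by at most one, the requirement in (I) rises by at most $3\lambda+1$. Thus all retained old records satisfy (I) before thinning.

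If $R_i$ yields a guide in (A), its quality is

$$\Pi_i/4\ge2^{j+1+\lambda(k_i-2k_{i-1})}.$$

This is the support required in the new state.

Suppose next that (B) is reached with $k_s=k$. Then $K=2^{j-\lambda k}$, and $R_s$ has level at least $K/\eta$ after (A). Lemma 3.7 therefore applies. The new level and support satisfy

$$cK/\eta\ge2^{j+4+\lambda(1-k)},\qquad cK\ge2^{j+1-\lambda(k+1)}.$$

These are the requirements in (I) and (II).

Suppose instead that $k_s<k$. In case (i) of Lemma 3.8,

$$cK\ge2^{j+1+\lambda(k-1-2k_s)},$$

as required. In case (ii), the new record needs level $2^{j+4+\lambda(k-2k_s)}=16K$, which is at most $cK/\eta$. The required support becomes $2^{j+1-\lambda k}$, which is at most $K$.

Finally, (3.5) is equivalent to $k-2k_{i-2}\le3k-4k_i$. Deleting $R_{i-1}$ therefore does not increase the level required of $R_i$. Step (C) never deletes the first or last record, so it also preserves (II).

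*Cost.* After (C), we have $k-k_{i-2}+1\ge2(k-k_i+1)$ for every $i\ge2$. Hence $s=O(\log(j+2))$. Round $j$ uses $O(\log(j+2))$ shifted systems and $O(1)$ correction equations.

*Termination.* Stop after $J=(2\lambda+1)\ell$ rounds. If some $k_i\ge\ell$, take the first such $i$. Then $k_{i-1}<\ell$, and (I) gives

$$\log_2\Pi_i\ge J-2\lambda\ell=\ell.$$

Lemma 3.3 supplies the output.

Otherwise $k_s<\ell$, and (II) gives $K\ge2^{\ell+\lambda k}$. Adjacency implies $h(T_k)\le2C_0^k$, so

$$2^kh(T_k)^{3/2}\le2^{3/2+\lambda k}<K.$$

The support must therefore come from a guide of quality $K\ge1/\varepsilon$. This guide satisfies (1.1).

There are $O(L)$ rounds, and each system with tolerance $\eta$ costs $O(1)$ calls with tolerance $1/2$. This proves part (b) and completes the proof of Theorem 1.1. □

## 4. Conclusions

In the setting of Theorem 1.1, shifted systems and correction equations have the same complexity $\Theta(L)$ when solved exactly. At a fixed relative residual tolerance they differ. Shifted systems alone require $\Theta(L^2)$ solves, while admitting correction equations reduces the number to $O(L\log L)$. The mechanism is Lemma 3.2: the projection turns an eigenvalue residual already attained into a small backward error for the next linear system.

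We do not know whether the factor $\log L$ in (1.5) is necessary, or whether the same upper bound holds with only the classical choice $\mathbf p=\mathbf u$. The lower bounds make no claim about Hermitian problems, randomized methods, or methods that use $A^*$.
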